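# The Deep Galerkin Method for American options: zero-loss limits and dimension-free convergence of training

Claude

*Autonomous unpublished manuscript*

**Abstract.** American options on many stocks were the main test of the Deep Galerkin Method (DGM), but its convergence theory does not cover their free boundary PDE. We determine all limits of neural networks whose loss tends to zero, for a general class of pointwise losses and every dimension $d\ge2$. For the original DGM objective, the limits are given by the values of arbitrary, generally suboptimal, exercise rules. For the minimum and Fischer–Burmeister residuals, they are all the superhedging prices. No differentiable loss in the class singles out the American price. We then introduce a convex objective which bounds the squared pricing and hedging errors with constant $2$. We prove that projected stochastic gradient descent on this objective trains a tanh network to any accuracy. For basket options with arbitrary correlations, the width and the number of training steps are independent of the number of stocks.

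## 1 Deep learning and free boundary PDEs

Sirignano and Spiliopoulos [18] proposed to solve a high-dimensional PDE by minimizing its residual over neural networks at randomly sampled points. Their principal experiment prices American options on up to 200 stocks, with the same number of hidden units in every dimension. Their approximation theorem concerns quasilinear equations on fixed domains. It leaves open whether a small loss identifies the American price, whether training finds this price, and why the dimension matters so little. We study these three questions in the Black–Scholes model used in their experiments.

Section 2 states the PDE and Section 3 the algorithm. The theorems are in Section 4, and Section 5 concludes. Their proofs are given in Appendix A.

### 1.1 Convergence of Neural Networks to the American Price

The American price is the value of an exercise rule, and it is also the cost of a superhedge. Together these two properties determine it. A residual loss can miss either one, because a network can concentrate its residual on a small set where the loss charges little for it. Theorem 4.2 shows that two numbers, read off from the loss, decide which properties survive. It gives the exact set of limits in each of the four cases.

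When training points follow the law of the stocks, Itô's formula makes the integral of the complementarity product convex, up to a terminal term. This leads to an objective which controls the error (Theorem 4.6) and which stochastic gradient descent minimizes globally (Theorem 4.7). No assumption is made on the regularity of the free boundary or on the approximability of the solution by networks.

### 1.2 Relevant Literature

Global convergence of DGM training in the wide-network limit is proved for linear equations in [11] and for a class of semilinear equations in [19]. Second-order training is studied in [17]. Variants of DGM for variational inequalities appear in [1, 21]. We know of no earlier classification of zero-loss limits for this problem, and of no convergence theorem for training on its residual.

For discrete exercise dates, [9, 20] prove that accurate networks of size polynomial in $d$ exist, without showing that training finds them. The nested simulation method of [3] computes the value at a given state with a number of simulated paths independent of $d$. Our result concerns a trained network which approximates the continuous-time price function and its hedge.

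Several ideas in the proofs come from earlier work. Small holes produce a killing term in homogenization [4], and [2] relates this to randomized stopping. The convex program for a monotone complementarity problem is classical [5]. The complementarity product appears in the error bounds of [12] and in a posteriori estimates for obstacle problems [16]. We also use penalization [6], principal components for baskets [15], random features [14], and the standard analysis of projected stochastic gradient descent [13].

## 2 The Free Boundary PDE

Let $X_t=mt+\Sigma B_t\in\mathbb R^d$ be the log-returns of $d$ stocks, where $B$ is a Brownian motion and $Q=\Sigma\Sigma^\top$ is positive definite. Fix $r\ge0$ and $T>0$. The American price is
$$u(t,x)=\sup_{t\le\tau\le T}\mathbb E\big[e^{-r(\tau-t)}g(X_\tau)\mid X_t=x\big],$$
where $\tau$ ranges over stopping times. It solves
$$\min\{\mathcal Au,\;u-g\}=0,\quad u(T)=g,\qquad \mathcal Af:=rf-\partial_tf-m\cdot\nabla f-\tfrac12\operatorname{tr}(Q\nabla^2f).$$
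We write $y_\pm=\max(\pm y,0)$ and $\psi(x)=d^{-1}\sum_i\cosh(2x_i)$. The following is assumed throughout.

**Condition 2.1.** There is $\Lambda\ge1$ such that:

- $|m_i|\le\Lambda$ and $Q_{ii}\le\Lambda^2$ for all $i$.
- $0\le g\le\Lambda\psi$ and $|g(x)-g(y)|\le\Lambda(\psi(x)+\psi(y))\,|x-y|/\sqrt d$.
- For every $x$, the process $e^{-rt}g(x+X_t)+\Lambda\int_0^te^{-rs}\psi(x+X_s)\,ds$ is a submartingale.

**Example 2.2.** The payoffs of [18] are $g=p_+$, with $p=d^{-1}\sum_ie^{x_i}-K$ or $p=\exp(d^{-1}\sum_ix_i)-K$. The second item follows from the Cauchy–Schwarz and Jensen inequalities. The third follows from Tanaka's formula, because $|\mathcal Ap|$ is at most a constant times $\psi$. Thus $\Lambda$ depends only on $r$, $K$ and bounds for the drifts and volatilities. It depends neither on $d$ nor on the correlations. The same holds for puts. Max-calls satisfy the condition with a $\Lambda$ that depends on $d$.

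The function
$$H(t,x)=\Lambda e^{(2\Lambda+2\Lambda^2)(T-t)}\psi(x)$$
satisfies $\mathcal AH\ge0$, so $g\le u\le H$.

The sampling measure is $\nu(dt,dx)=dt\,\mathbb P(X_t\in dx)$ on $[0,T]\times\mathbb R^d$. Let $\|\cdot\|$ be the norm of $L^2(\nu)$, and let $\|h\|_T^2=\mathbb E\,h(X_T)^2$. Put
$$P_sh(x)=e^{-rs}\,\mathbb E\,h(x+X_s),\qquad Ph(t)=P_{T-t}h,\qquad Ga(t)=\int_t^TP_{s-t}a(s)\,ds .$$
Let $\mathcal W$ be the Hilbert space of functions $w=Ph+Ga$ with norm $\|w\|_{\mathcal W}^2=\|h\|_T^2+\|a\|^2$. For such $w$ we have $w(T)=h$, $\mathcal Aw=a$ and $\|w\|\le\sqrt T\|h\|_T+T\|a\|$. By martingale representation,
$$dw(t,X_t)=(rw-\mathcal Aw)\,dt+\zeta^w_t\cdot dB_t .\tag{2.1}$$
The process $\zeta^w$ is the hedge associated with $w$. It equals $\Sigma^\top\nabla w$ when $w$ is smooth.

## 3 Algorithm

For $f\in\mathcal W$, write
$$a=\mathcal Af,\qquad b=f-g .$$
A pointwise objective has the form
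$$J_\Phi(f)=\int\Phi(b,a)\,d\nu+\|f(T)-g\|_T^2 .$$
The objective of [18, Section 4.1] imposes the PDE where $f>g$ and penalizes $g-f$ elsewhere. Up to a normalization discussed in Remark 4.4, it corresponds to
$$\Phi_{\rm DGM}(b,a)=a^2\mathbf 1_{b>0}+b^2\mathbf 1_{b\le0}.$$

We propose to train instead on
$$J^*(f)=\int(1+t)\big[ab+H(a_-+b_-)\big]\,d\nu+(1+T)\|f(T)-g\|_T^2 .$$
This uses the same derivatives of $f$. The product $ab$ keeps its sign, so the integrand can be negative.

Let $\xi=(1,t,x/\sqrt d)\in\mathbb R^{d+2}$ and
$$f(t,x;\theta)=n^{-1/2}\sum_{i=1}^nc_i\tanh(\omega_i\cdot\xi),\qquad\theta=(c,\omega).$$
Given a radius $R$ and a number of steps $M$, proceed as follows.

1. Set $c^0=0$ and draw independent standard Gaussian vectors $\omega_1^0,\dots,\omega_n^0$.
2. At step $k$, draw a new point $(t,x)$ from $\nu/T$ and a new point $z$ from the law of $X_T$. Form
$$\hat J_k(\theta)=T(1+t)\big[ab+H(a_-+b_-)\big](t,x)+(1+T)\big(f(T,z;\theta)-g(z)\big)^2 .$$
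3. Compute $\theta^k-M^{-1/2}\nabla_\theta\hat J_k(\theta^k)$, taking the derivative of $y_-$ at $0$ to be $0$. Obtain $\theta^{k+1}$ by Euclidean projection onto $\{|c|\le R\}\times\{|\omega-\omega^0|\le R\}$.
4. Return the average $\bar f=M^{-1}\sum_{k<M}f(\cdot\,;\theta^k)$.

## 4 Neural Network Convergence Theorems for the Free Boundary PDE

### 4.1 Limits of networks with vanishing loss

Let $\mathfrak C$ be the class of tanh networks in $(t,x)$ with one hidden layer of any width. Define
$$\mathcal Z(\Phi)=\{v:\ f_n\to v\text{ in }L^1(\nu)\text{ and }J_\Phi(f_n)\to0\text{ for some }f_n\in\mathfrak C\}.$$

**Condition 4.1.** The function $\Phi:\mathbb R^2\to[0,\infty)$ has the following properties.

- $\Phi(b,a)=0$ whenever $\min(a,b)=0$.
- $\Phi(sb,sa)=s^2\Phi(b,a)$ for $s>0$.
- $\Phi$ is lower semicontinuous. It is Lipschitz on bounded subsets of each half-plane $\{b>0\}$ and $\{b\le0\}$.
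- For some $c_0>0$, we have $\Phi(b,a)\ge c_0\min(|a|,b)^2$ for all $(b,a)$.
- The limit $\lambda=\lim_{s\downarrow0}\Phi(s,1)/s$ exists in $[0,\infty]$.

The second item says that a change of currency unit only rescales $J_\Phi$. The fourth gives $\Phi\ge c_0b_-^2$. The two numbers that matter are $\lambda$ and
$$\mu=\Phi(0,-1).$$

For a bounded Borel function $k\ge0$, let $V_k$ be the value of the rule which exercises at rate $k(t,X_t)$, and at $T$ at the latest. Then $\mathcal AV_k=k(g-V_k)$, $V_k(T)=g$ and $0\le V_k\le u$. Let $\mathcal E$ be the closure in $L^1(\nu)$ of these *exercise values*.

Let $\mathcal S$ be the set of $v\in L^1(\nu)$ for which $e^{-rt}v(t,X_t)$ is a supermartingale, after deleting a null set of times. Its elements with $v\ge g$ are the *superhedging prices*.

**Theorem 4.2.** *Let $d\ge2$ and assume Condition 4.1. Then $\mathcal Z(\Phi)$ is given by the following table.*

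| | $\mu>0$ | $\mu=0$ |
|---|---|---|
| $\lambda>0$ | $\{u\}$ | $\{v\in\mathcal E:\ v\ge g\}$ |
| $\lambda=0$ | $\{v\in\mathcal S:\ v\ge g\}$ | $\{v\in L^1(\nu):\ v\ge g\}$ |

*Moreover, there is $C=C(\Phi,\Lambda,T,r)$ such that, for all $f\in\mathfrak C$ and $t\in[0,T]$,*
$$\mathbb E\,(f-u)_+(t,X_t)\le C\,J_\Phi(f)^{1/2}\qquad\text{if }\lambda>0,\tag{4.1}$$
$$\mathbb E\,(u-f)_+(t,X_t)\le C\big(J_\Phi(f)^{1/2}+J_\Phi(f)^{1/3}\big)\qquad\text{if }\mu>0.\tag{4.2}$$

Hence, unless $u=g$, vanishing loss forces convergence to $u$ if and only if $\lambda>0$ and $\mu>0$. If $\Phi$ is differentiable at its minimum point $(0,1)$, then $\lambda=0$. No differentiable loss in the class is therefore consistent.

**Example 4.3.**

- For $\Phi_{\rm DGM}$ we have $\lambda=\infty$ and $\mu=0$. The largest limit is $u$ and the smallest is $g$.
- For $\min(a,b)^2$, and for the Fischer–Burmeister loss $(a+b-\sqrt{a^2+b^2})^2$ of [7], we have $\lambda=0$ and $\mu>0$. The smallest limit is $u$, and there is no largest one.
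- The losses $\Phi_{\rm DGM}+a_-^2$ and $|ab|+a_-^2+b_-^2$ are consistent.
- For $\min(|a|,b)^2$, every integrable function above the payoff is a limit.

**Remark 4.4.** In [18], the two interior terms are divided by the measures of $\{f>g\}$ and $\{f\le g\}$. This creates no new limits. It also retains every limit $v$ with $0<\nu(v=g)<T$. Indeed, replace $f_n$ by $f_n-\delta_ne^{-r(T-t)}$, with $\delta_n\downarrow0$ slowly. The unnormalized loss still tends to zero, and the two denominators tend to $\nu(v>g)$ and $\nu(v=g)$.

**Remark 4.5.** Theorem 4.2 does not say that the iteration of [18] approaches a wrong limit. For the calls tested there, $\mathcal Ap\ge0$ on $\{p>0\}$, and a wrong limit then requires $\|\mathcal Af_n\|\to\infty$. Otherwise, by interior parabolic estimates, a subsequence converges weakly in $\mathcal W$ and almost everywhere to some $v\ge g$, with $v(T)=g$ and $\mathcal Av=0$ on $\{v>g\}$. Almost everywhere on $\{v=g\}$, either $\mathcal Av=0$ or $\mathcal Av=\mathcal Ap\ge0$. So $J^*(v)=0$, and $v=u$ by the next theorem.

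### 4.2 Convergence of the trained network to the PDE solution

**Theorem 4.6.** *The objective $J^*$ is convex on $\mathcal W$, and $J^*(u)=0$. For every $f\in\mathcal W$,*
$$|f(0,0)-u(0,0)|^2+\|f-u\|^2+\mathbb E\int_0^T|\zeta^f_t-\zeta^u_t|^2dt\le2J^*(f).\tag{4.3}$$

The training loss is thus an error bound for the price, the whole solution and the hedge. Unlike the duality bounds [8] used in [18], it involves no maximization along simulated paths.

**Theorem 4.7.** *For every $\varepsilon>0$ there are $R$ and $C_\varepsilon$, depending only on $\varepsilon,\Lambda,T,r$, with the following property. For every $d\ge1$, every problem satisfying Condition 2.1, and all $n,M\ge1$, the algorithm of Section 3 satisfies*
$$\mathbb E\,J^*(\bar f)\le\varepsilon+C_\varepsilon\big(n^{-1/2}+M^{-1/2}\big).$$
*In particular, the expected left side of (4.3) for $\bar f$ is at most twice this quantity.*

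For the options of Example 2.2, one width and one number of samples give a prescribed accuracy in all dimensions and for all correlations. The cost is $O(nMd^2)$ operations.

The reason is that $X_t/\sqrt d$ has a covariance of bounded trace. At a given accuracy only boundedly many principal components matter, and Gaussian initialization reaches them without knowing them. The hidden weights are updated by the algorithm, but the proof does not rely on their movement.

## 5 Conclusion

The DGM objective certifies only that a network does not exceed the American price. The minimum and Fischer–Burmeister residuals certify only that it does not fall below it. The objective $J^*$ certifies both, and it can be minimized for baskets with a width and a sample size independent of the dimension.

Several questions remain. We do not obtain a polynomial bound for $C_\varepsilon$ in terms of $1/\varepsilon$. The case $\mu=0$ of Theorem 4.2 uses sets of codimension two, and we do not determine its analogue for $d=1$. The iteration of [18] does not differentiate the set $\{f>g\}$, so it is not gradient descent on $J_\Phi$, and its convergence is open.

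## Appendix A. Proofs of the theorems

Constants $C$ depend only on $\Lambda,T,r$, on $\Phi$ where it appears, and on any displayed subscripts. By Jensen's inequality, each moment of $\psi(X_t)$ and of $|X_t|/\sqrt d$ is bounded in this sense for $t\le T$. We often use that $P_{s-t}H(s)\le H(t)$ for $s\ge t$.

### A.1 Penalization

**Lemma A.1.** *Let $\kappa>0$.*

1. *Suppose $g\le v\le NH$ for some $N$. The solution $w_\kappa$ of $\mathcal Aw=\kappa(v-w)$, $w(T)=g$, satisfies $w_\kappa\ge g-H/\kappa$, and $\|w_\kappa-v\|\to0$ as $\kappa\to\infty$. If $v\in\mathcal S$, then $w_\kappa\le v$.*
2. *The equation $u_\kappa=Pg+\kappa G(g-u_\kappa)_+$ has a solution with $u-H/\kappa\le u_\kappa\le u$ and $0\le\mathcal Au_\kappa\le H$.*
3. *We have $u\in\mathcal W$, $0\le\mathcal Au\le H$ and $(u-g)\mathcal Au=0$.*
4. *For bounded $k\ge0$, the function $y=g-V_k$ satisfies $\int ky_+^2\,d\nu\le\|H\|\,\|y_+\|$.*

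*Proof.* (1) The solution is
$$w_\kappa(t)=\int_t^T\kappa e^{-\kappa(s-t)}P_{s-t}v(s)\,ds+e^{-\kappa(T-t)}P_{T-t}g .$$
Condition 2.1 gives $P_{s-t}g\ge g-(s-t)H(t)$, which yields the lower bound. The integral defines contractions of $L^2(\nu)$. They converge to the identity on compactly supported continuous functions, hence strongly. If $v\in\mathcal S$, then $v(t)\ge P_{s-t}v(s)\ge P_{s-t}g$ for almost all $t<s$. Letting $s\uparrow T$ gives $v(t)\ge P_{T-t}g$, so $w_\kappa\le v$.

(2) Since $G^jH\le T^jH/j!$, the Picard iterates $u^{(j)}$ started at $0$ satisfy
$$|u^{(j+1)}-u^{(j)}|\le(1+\kappa T)\,(\kappa T)^jH/j!\,.\tag{A.1}$$
They converge to a continuous solution $u_\kappa$. It equals $V_k$ for $k=\kappa\mathbf 1_{u_\kappa<g}$, so $u_\kappa\le u$. Since $(\mathcal A+\kappa)u_\kappa\ge\kappa g$, comparison with (1) for $v=g$ gives $u_\kappa\ge g-H/\kappa$. Hence $\mathcal Au_\kappa\le H$. The function $u_\kappa+H/\kappa$ is a supersolution above $g$, so it is at least $u$.

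(3) By (2), a weak limit $a^*$ of $\mathcal Au_\kappa$ in $L^2(\nu)$ satisfies $u=Pg+Ga^*$ and $0\le a^*\le H$. Also $0\le(u-g)\mathcal Au_\kappa\le H^2/\kappa$, so $(u-g)a^*=0$.

(4) By Condition 2.1 and (2.1), $dy(t,X_t)$ is the sum of $(ry+ky-H)\,dt$, a nondecreasing term and a local martingale term. Apply Itô's formula to $y_+^2$ and use $y(T)=0$. Localization is justified by $y_+\le g$. We obtain $\int y_+(ky-H)\,d\nu\le0$. ∎

### A.2 Proof of Theorem 4.2: constraints on the limits

Condition 4.1 gives $\Phi\le C(a^2+b^2)$ and the following bounds:
$$a\min(a,b)\le C\Phi\quad\text{for }a,b>0,\qquad\text{if }\lambda>0;\tag{A.2}$$
$$a_-^2\le C\Phi,\qquad\text{if }\mu>0;\tag{A.3}$$
$$\Phi\le C(|ab|+b^2)\quad\text{for }b\le0,\qquad\text{if }a\ge0\text{ or }\mu=0;\tag{A.4}$$
$$\Phi\le\eta\,ab+C_\eta b^2\quad\text{for }a,b,\eta>0,\qquad\text{if }\lambda=0.\tag{A.5}$$
Each follows by homogeneity. For (A.2), use the fourth item when $a\le b$, and $\inf_{0<s\le1}\Phi(s,1)/s>0$ otherwise. For (A.3), lower semicontinuity and the fourth item give $\inf_s\Phi(s,-1)>0$. For (A.4), compare with $\Phi(0,a)=0$ using the Lipschitz bound. For (A.5), treat small $b/a$ separately from the rest.

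Let $f\in\mathfrak C$ and $J=J_\Phi(f)$. Since $\|b_-\|^2\le CJ$, every $v\in\mathcal Z(\Phi)$ satisfies $v\ge g$.

**The case $\lambda>0$.** Fix $\delta>0$ and set $k=a_-/\max(b,\delta)$. Let $\tau$ be the first entry into the open set $O=\{b<\delta\}$, capped at $T$. Let $V$ be the value of the rule which exercises at rate $k$, and at $\tau$ at the latest.

A continuous path spends positive time in $O$ immediately after its entry time. Hence the values for the bounded rates $\min(k,N)+N\mathbf 1_O$ converge to $V$, by dominated convergence. So $V\in\mathcal E$ and $V\le u$.

Before $\tau$ we have $a+kf=a_++kg$. With $D_s=\exp(-\int_t^s(r+k))$, Itô's formula gives
$$(f-V)(t,x)=\mathbb E\Big[D_\tau\,b(\tau,X_\tau)+\int_t^\tau D_s\,a_+\,ds\ \Big|\ X_t=x\Big].$$
If $(t,x)\notin O$ and $\tau<T$, then $b(\tau,X_\tau)=\delta$. If $(t,x)\in O$, then $\tau=t$. Therefore
$$-b_--P|b(T)|\ \le\ f-V\ \le\ \delta+G(a_+\mathbf 1_{b\ge\delta})+P|b(T)| .$$
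By (A.2), $a_+\mathbf 1_{b\ge\delta}\le C(\Phi^{1/2}+\Phi/\delta)$. Thus
$$\mathbb E|f-V|(t,X_t)\le\mathbb E\,b_-(t,X_t)+\delta+C(J^{1/2}+J/\delta),$$
and the same bound holds for $(f-V)_+$ without the first term. Optimizing in $\delta$ proves (4.1). It also shows that $f$ has distance at most $CJ^{1/2}$ from $\mathcal E$ in $L^1(\nu)$. Hence $\mathcal Z(\Phi)\subset\mathcal E$.

**The case $\mu>0$.** By (A.3), $\|a_-\|^2\le CJ$. For $t<s$ we have $f(t)\ge P_{s-t}f(s)-Ga_-(t)$. If $f_n\to v$ in $L^1(\nu)$, then along a subsequence $f_n(t,X_t)\to v(t,X_t)$ in $L^1$ for almost every $t$. Hence $\mathcal Z(\Phi)\subset\mathcal S$.

Next, $y=u_\kappa-f$ satisfies $\mathcal Ay\le\kappa(b_--y)_++a_-$. Itô's formula for $y_+^2$ and the bound $y_+(b_--y)_+\le b_-^2/4$ give
$$\mathbb E\,y_+^2(t,X_t)\le\|b(T)\|_T^2+\frac\kappa2\|b_-\|^2+\|a_-\|^2+\int_t^T\mathbb E\,y_+^2(s,X_s)\,ds .$$
By Gronwall's lemma and Lemma A.1(2),
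$$\mathbb E(u-f)_+(t,X_t)\le C\big(\sqrt{(1+\kappa)J}+1/\kappa\big).$$
Optimizing in $\kappa$ proves (4.2).

### A.3 Proof of Theorem 4.2: construction of the limits

For $v\in L^1(\nu)$, let $\bar J(v)$ be the infimum of $\liminf J_\Phi(f_n)$ over sequences $f_n\in\mathfrak C$ converging to $v$. Then $\bar J$ is lower semicontinuous and $\mathcal Z(\Phi)=\{\bar J=0\}$. Below, $a=\mathcal Aw$ and $b=w-g$.

**Lemma A.2.** *For every $w\in\mathcal W$, we have $\bar J(w)\le J_\Phi(w)$.*

*Proof.* We use Theorem 4 of [10]. For any finite measure, tanh networks approximate any $C^2$ function with bounded derivatives in $L^2$ of that measure, together with its derivatives up to order two.

If $h$ and $F$ are smooth and compactly supported, then $Ph+GF$ extends to such a function on $\mathbb R^{1+d}$. Applying the theorem to the sum of $\nu$ and the law of $(T,X_T)$ shows that $\mathfrak C$ is dense in $\mathcal W$.

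The function $\Phi$ has quadratic growth and is continuous off $\{b=0\}$. So $J_\Phi$ is continuous at every $w\in\mathcal W$ with $\nu(b=0)=0$, and the lemma holds there. For general $w$, put $w^\delta=w-\delta e^{-r(T-t)}$. Then $\mathcal Aw^\delta=a$, and $\nu(w^\delta=g)=0$ for all but countably many $\delta$. Since $\Phi$ is left continuous in $b$, we have $J_\Phi(w^\delta)\to J_\Phi(w)$ as $\delta\downarrow0$. ∎

With Lemma A.1(3), this gives $u\in\mathcal Z(\Phi)$. Together with (4.1) and (4.2), it settles the case $\lambda,\mu>0$.

The next lemma moves a negative residual into small holes below the payoff. A point sink alone would make the function discontinuous at its pole. We therefore attach each sink to a thin tube which runs to the terminal time.

**Lemma A.3.** *Let $w\in\mathcal W$. If $\mu=0$ or $a\ge0$, then*
$$\bar J(w)\le\int\Phi(b,a_+)\,d\nu+C\int a_-b_-\,d\nu+\|b(T)\|_T^2 .$$

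*Proof.* For $a\ge0$ this is Lemma A.2, so let $\mu=0$. Approximate $a_+$ and $a_-$ separately, and use the shifts from the preceding proof. It then suffices to consider
$$w=Ph+G(F^+-F^-),\qquad 0\le F^\pm\in C_c^\infty((0,T)\times\mathbb R^d),\qquad\nu(b=0)=0,$$
where $h$ is smooth and constant outside a compact set, and to prove the bound with $F^\pm$ in place of $a_\pm$. Let $D$ be the product of $[0,T]$ with a closed ball containing the $2$-neighborhood of the spatial support of $F^-$.

*Step 1: point sinks.* Let $\Gamma(t,x;s,y)$ be the discounted transition density, set to zero for $s\le t$. By Scheffé's lemma, $(s,y)\mapsto\Gamma(\cdot\,;s,y)$ is continuous into $L^1(\nu)$ for $0<s<T$. Hence Riemann sums
$$p_n=\sum_jc_j\Gamma(\cdot\,;t_j,x_j),\qquad c_j\ge0,\quad x_j\ne0,$$
converge to $GF^-$ in $L^1(\nu)$. They also converge at $(0,0)$, and uniformly off $D$. Away from the poles, $p_n$ is smooth and $\mathcal Ap_n=0$.

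*Step 2: tubes.* Through each $x_j$ pass a sphere of dimension $d-2$ and diameter less than $1$ which avoids the origin. Let $S_n$ be the union of these spheres, and let $\sigma_n$ be the sum of their surface measures. For $d=2$ these are counting measures. Put
$$q_n(t,x)=\int_t^{T+1}\!\!\int\Gamma(t,x;s,y)\,\sigma_n(dy)\,ds .$$
Off $[0,T]\times S_n$, this function is smooth and $\mathcal Aq_n=0$. When $s-t$ is small and at least $\operatorname{dist}(x,S_n)^2$, the inner integral is at least a positive multiple of $(s-t)^{-1}$. So $q_n\to+\infty$ as $x\to S_n$, uniformly in $t\le T$.

Choose $\eta_n>0$ so small that
$$y_n=GF^--p_n-\eta_nq_n$$
tends to zero in $\nu$-measure, uniformly off $D$, at $(0,0)$, and in probability at $(T,X_T)$. The functions $y_n$ are uniformly bounded above. Each tends to $-\infty$ at $[0,T]\times S_n$, a set which contains all the poles. Elsewhere $\mathcal Ay_n=F^-$.

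*Step 3: truncation below the payoff.* Fix $\delta>0$. Choose a smooth bounded function $\ell\ge2\delta$, with bounded derivatives, such that $b_++2\delta\le\ell\le b_++3\delta$ on $D$. Let $\chi$ be smooth and convex, with $\chi(z)=z$ for $z\ge\delta$ and $\chi(z)=\delta/2$ for $z\le0$. Define
$$w_n=w-\ell+\chi(y_n+\ell),\qquad E_n=\{y_n+\ell<\delta\}.$$
The last term of $w_n$ is constant near the singular set. So $w_n$ is smooth with bounded derivatives, and belongs to $\mathcal W$.

The differences $w_n-w$ are uniformly bounded. They tend to zero in measure, at $(0,0)$, and in $\|\cdot\|_T$ at time $T$. Also $\nu(E_n)\to0$, and $E_n\subset D$ for large $n$. On $E_n$ we then have
$$-b_--3\delta\le w_n-g<0.\tag{A.6}$$
The chain rule gives
$$\mathcal Aw_n=F^+-\rho_n+O(1)\mathbf 1_{E_n},\qquad\rho_n=\tfrac12\chi''(y_n+\ell)\,|\Sigma^\top\nabla(y_n+\ell)|^2\ge0 .$$
Here $O(1)$ is uniform in $n$, and $\rho_n$ vanishes off $E_n$.

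*Step 4: the loss.* Since $\mathcal Aw_n\to\mathcal Aw$ in distributions on $(0,T)\times\mathbb R^d$, the positive measures $e^{-rt}\rho_n\nu$ converge vaguely there to $e^{-rt}F^-\nu$. Their total masses converge as well, because
$$\int e^{-rt}\mathcal Aw_n\,d\nu=w_n(0,0)-e^{-rT}\,\mathbb E\,w_n(T,X_T).$$
Hence they converge against bounded continuous functions. By (A.4) and (A.6),
$$\limsup_n\int_{E_n}\Phi(w_n-g,\mathcal Aw_n)\,d\nu\le C\int F^-(b_-+3\delta)\,d\nu .$$
Off $E_n$ the integrand is $\Phi(b+y_n,F^+)$. Its integral tends to $\int\Phi(b,F^+)\,d\nu$, since $\nu(b=0)=0$. Apply Lemma A.2 to $w_n$, use lower semicontinuity, and let $\delta\downarrow0$. ∎

When $\lambda=0$, a positive residual can in turn be concentrated in short time intervals.

**Lemma A.4.** *Let $w\in\mathcal W$. Assume that $\mu=0$ or $a\ge0$. Assume also that $\lambda=0$ or $a\le0$ on $\{b>0\}$. Then*
$$\bar J(w)\le C\int\big(|a|b_-+b_-^2\big)\,d\nu+\|b(T)\|_T^2 .$$

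*Proof.* If $a\le0$ on $\{b>0\}$, use Lemma A.3 and (A.4).

Now let $\lambda=0$. By continuity of the right side, we may take $w=Ph+G(F^+-F^-)$ as before, with $F^++F^-$ in place of $|a|$. If $\mu>0$, we take $F^-=0$.

Let $\vartheta_n(t)=n$ when the fractional part of $nt$ is less than $1/n$, and $\vartheta_n(t)=0$ otherwise. The functions $s\mapsto P_{s-t}F^+(s)(x)$ are uniformly Lipschitz. Hence
$$w_n=Ph+G(\vartheta_nF^+-F^-)$$
converges uniformly to $w$. Put $b_n=w_n-g$. Lemma A.3, (A.4) and (A.5) bound $\bar J(w_n)-\|b(T)\|_T^2$ by
$$\eta\int\vartheta_nF^+(b_n)_+\,d\nu+C_\eta\int_{\{\vartheta_nF^+>0\}}b_n^2\,d\nu+C\int\big[(\vartheta_nF^++F^-)(b_n)_-+(b_n)_-^2\big]\,d\nu .$$
The middle term tends to zero. In the other terms, $\vartheta_n$ is replaced by $1$ in the limit. Finally let $\eta\downarrow0$. ∎

We now finish the proof of Theorem 4.2.

Suppose $\lambda>0$ and $\mu=0$. Let $V_{k_n}\to v\ge g$ in $L^1(\nu)$, and put $y_n=(g-V_{k_n})_+$. Since $y_n\le g$, we have $\|y_n\|\to0$. Also $\mathcal AV_{k_n}\le0$ where $V_{k_n}>g$. Lemmas A.4 and A.1(4) give
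$$\bar J(V_{k_n})\le C\big(\|H\|\,\|y_n\|+\|y_n\|^2\big)\to0 .$$
So $v\in\mathcal Z(\Phi)$.

Suppose $\lambda=0$. Let $v\ge g$ be integrable, with $v\in\mathcal S$ if $\mu>0$. The functions $\min(v,NH)$ have the same properties and converge to $v$, so we may assume $v\le NH$. Take $w_\kappa$ from Lemma A.1(1). It satisfies the hypotheses of Lemma A.4, with $|a|=\kappa|v-w_\kappa|$ and $b_-\le H/\kappa$. Therefore
$$\bar J(w_\kappa)\le C\big(\|v-w_\kappa\|\,\|H\|+\kappa^{-2}\|H\|^2\big)\to0 .$$
Again $v\in\mathcal Z(\Phi)$. ∎

### A.4 Proof of Theorem 4.6

For $e\in\mathcal W$, apply Itô's formula to $(1+t)e^2$ and use (2.1). This gives
$$2\int(1+t)\,e\,\mathcal Ae\,d\nu+(1+T)\|e(T)\|_T^2=e(0,0)^2+\|e\|^2+\mathbb E\int_0^T(1+t)\big(|\zeta^e|^2+2re^2\big)dt.\tag{A.7}$$
Hence the quadratic part of $J^*$ is a nonnegative form. The remaining terms are affine or convex, so $J^*$ is convex.

Let $a^*=\mathcal Au$ and $b^*=u-g$. Both lie in $[0,H]$, and $a^*b^*=0$ by Lemma A.1(3). Thus $J^*(u)=0$. With $e=f-u$,
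$$ab+H(a_-+b_-)=e\,\mathcal Ae+(a^*b+Hb_-)+(b^*a+Ha_-)\ge e\,\mathcal Ae .$$
Now (A.7) yields (4.3). ∎

### A.5 Approximation uniformly in the dimension

Write $\xi_t=(1,t,X_t/\sqrt d)$. This is a Brownian motion with drift $\tilde m=(0,1,m/\sqrt d)$ and covariance $\tilde Q=\operatorname{diag}(0,0,Q/d)$. We have $|\tilde m|^2\le1+\Lambda^2$ and $\operatorname{tr}\tilde Q\le\Lambda^2$. For $\phi\in C^2(\mathbb R)$ and $\omega\in\mathbb R^{d+2}$,
$$\mathcal A[\phi(\omega\cdot\xi)]=r\phi-(\omega\cdot\tilde m)\phi'-\tfrac12(\omega^\top\tilde Q\omega)\phi''.\tag{A.8}$$
Put $q(\omega)=1+|\omega\cdot\tilde m|+\omega^\top\tilde Q\omega$. For an independent standard Gaussian $\omega$, all moments of $q(\omega)$ and of $\omega\cdot\xi_t$ are bounded independently of $d$. The Cauchy–Schwarz inequality also gives
$$|J^*(f)-J^*(f')|\le C\big(1+\|f\|_{\mathcal W}+\|f'\|_{\mathcal W}\big)\|f-f'\|_{\mathcal W}.\tag{A.9}$$

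**Lemma A.5.** *For every $\varepsilon>0$ there is $R=R(\varepsilon,\Lambda,T,r)$ with the following property. Every problem satisfying Condition 2.1 admits a Borel function $\gamma$ on $\mathbb R^{d+2}$, with $|\gamma|\le R$, such that*
$$f^*=\mathbb E_\omega[\gamma(\omega)\tanh(\omega\cdot\xi)]\qquad\text{satisfies}\qquad J^*(f^*)\le\varepsilon .$$

*Proof.* Let $\mathcal P_N$ consist of the sums of at most $N$ terms $c\,(v\cdot\xi)^k$, with $|c|\le N$, $|v|=1$ and $1\le k\le N$. The functions $1$ and $t$ belong to $\mathcal P_1$. By polarization, the product of two elements of $\mathcal P_N$ belongs to $\mathcal P_{N'}$, where $N'$ depends only on $N$.

Consider a function attached to each problem with the given $\Lambda,T,r$. Call it *tame* if its $L^2(\nu)$ distance from $\mathcal P_N$ tends to zero as $N\to\infty$, uniformly over these problems. Tame functions are closed under finite linear combinations with bounded coefficients, and under $L^2(\nu)$ limits which are uniform over the problems.

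*Step 1: compositions.* Let $p_1,\dots,p_j\in\mathcal P_N$, and let $\Psi$ be a fixed continuous function of polynomial growth. We claim that $\Psi(p_1,\dots,p_j)$ is tame.

It is a function of a vector $y\in\mathbb R^{jN}$ whose coordinates have the form $v\cdot\xi$. As the coefficients vary, this function ranges over a compact subset of the space of continuous $F=o(e^{|y|})$, normed by $\sup e^{-|y|}|F|$. Polynomials are dense in that space. Indeed, a measure in its dual has a Fourier transform analytic in a strip, so it vanishes if all its moments do. Since $\int e^{2|y|}d\nu\le C_{j,N}$, the claim follows.

In particular, the positive part of a tame function is tame.

*Step 2: the payoff.* Fix $t>0$. Let $\lambda_j$ be the eigenvalues of $tQ/d$, so that $\sum_j\lambda_j\le T\Lambda^2$. Expand $g(X_t)$ in the orthonormal Hermite polynomials of the standardized principal components, with coefficients $\hat g_\alpha$. Condition 2.1 gives $\sqrt d\,|\nabla g|\le2\Lambda\psi$ almost everywhere. Therefore
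$$\sum_\alpha\hat g_\alpha^2\sum_j\frac{\alpha_j}{\lambda_j}=d\;\mathbb E|\nabla g(X_t)|^2\le C .$$
Discard the indices $\alpha$ with $\sum_j\alpha_j/\lambda_j>L$. The squared error is at most $C/L$.

The remaining indices involve only components with $\lambda_j\ge1/L$, and there are at most $LT\Lambda^2$ of these. Their degrees are at most $LT\Lambda^2$. Standardizing such a component multiplies it by at most $\sqrt L$, and $|\hat g_\alpha|\le C$. So the truncated expansion $p_t$ lies in $\mathcal P_N$, with $N$ depending only on $L,\Lambda,T$.

The $L^2$ norms of $g(X_s)-g(X_t)$ and $p_t(\xi_s)-p_t(\xi_t)$ are at most $C_N|s-t|^{1/2}$. Glue finitely many $p_t$ with a sufficiently fine continuous partition of unity in time. Step 1 then shows that $g$ is tame. The polynomial $p_T$ gives the corresponding approximation in $\|\cdot\|_T$.

*Step 3: the penalized solution.* The conditional mean of $(v\cdot\xi_{t+s})^k$ given $\xi_t$ is a polynomial in $v\cdot\xi_t$ and $s$, with coefficients bounded by $C_k$. So for $p\in\mathcal P_N$, both $Gp$ and $P[p(T)]$ are bounded linear combinations of boundedly many terms
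$$\varphi(t)\,(v\cdot\xi)^j,\qquad 0\le j\le N.\tag{A.10}$$
Here $\varphi$ belongs to a finite set of smooth functions which depends only on $N,T,r$.

By Step 1 and the boundedness of $G$ and $P$, the operator $G$ preserves tameness and $Pg$ is tame. For fixed $\kappa$, every Picard iterate in Lemma A.1(2) is therefore tame. By (A.1), so are $u_\kappa$ and $\mathcal Au_\kappa=\kappa(g-u_\kappa)_+$.

Approximate $\mathcal Au_\kappa$ and the terminal value $g$ by elements of $\mathcal P_N$, and apply $G$ and $P$. This approximates $u_\kappa$ in $\mathcal W$ by combinations of the terms (A.10). Next approximate each $\varphi$ by a polynomial in $C^1[0,T]$. We conclude that the distance in $\mathcal W$ from $u_\kappa$ to $\mathcal P_N$ tends to zero, uniformly over the problems.

*Step 4: tanh features.* Let $\mathrm{He}_k$ be the monic Hermite polynomial. For $|v|=1$ and $k\ge1$, Gaussian integration by parts gives
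$$k!\,(v\cdot\xi)^k=\mathbb E_\omega\big[\mathrm{He}_k(\omega\cdot v)\,(\omega\cdot\xi)^k\big].\tag{A.11}$$
Convolution with $\tanh'$ is a degree-preserving bijection of the polynomials. Choose a polynomial $h$ with $\int h(s)\tanh'(y+s)\,ds=ky^{k-1}$, and put
$$\phi_L(y)=\int_{-L}^Lh(s)\,[\tanh(y+s)-\tanh s]\,ds .$$
As $L\to\infty$, we have $\phi_L\to y^k$ locally uniformly with two derivatives. These functions and derivatives are bounded by $C_k(1+|y|)^k$. The convergence is therefore uniform after division by $(1+|y|)^{k+1}$. By (A.8) and the moment bounds, replacing $(\omega\cdot\xi)^k$ by $\phi_L(\omega\cdot\xi)$ in (A.11) causes an error in $\mathcal W$ which tends to zero uniformly.

The constant term of $\phi_L$ contributes nothing, since $\mathbb E\,\mathrm{He}_k(\omega\cdot v)=0$. The first coordinate of $\xi$ is $1$. Denoting first coordinates by the index $0$, a Gaussian shift gives
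$$\mathbb E_\omega\big[\mathrm{He}_k(\omega\cdot v)\tanh(\omega\cdot\xi+s)\big]=\mathbb E_\omega\big[\mathrm{He}_k(\omega\cdot v-sv_0)\,e^{s\omega_0-s^2/2}\tanh(\omega\cdot\xi)\big].$$
Thus, to any prescribed accuracy in $\mathcal W$, each element of $\mathcal P_N$ equals $\mathbb E_\omega[\gamma(\omega)\tanh(\omega\cdot\xi)]$, with $\mathbb E\gamma^4$ bounded independently of the problem. Truncating $\gamma$ at level $R$ adds an error of at most
$$C\,\mathbb E\big[|\gamma|\mathbf 1_{|\gamma|>R}\,q(\omega)\big]\le C(\mathbb E\gamma^4)^{1/2}/R .$$

Finally, Lemma A.1(2) gives $\|u_\kappa\|_{\mathcal W}\le C$. For $u_\kappa$ we have $a\ge0$, $ab\le0$ and $b_-\le H/\kappa$, so $J^*(u_\kappa)\le C/\kappa$. Choose $\kappa$ first, then $N$, $L$ and $R$, and apply (A.9). ∎

### A.6 Proof of Theorem 4.7

Take $R$, $\gamma$ and $f^*$ from Lemma A.5. Set $c_i^*=\gamma(\omega_i^0)/\sqrt n$, so that $|c^*|\le R$. Let $\bar q^{\,2}=n^{-1}\sum_iq(\omega_i^0)^2$. All moments of $\bar q$ are bounded independently of $n$ and $d$.

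The network $f(\cdot\,;c^*,\omega^0)$ is an average of $n$ independent elements of $\mathcal W$ with mean $f^*$. By (A.8),
$$\mathbb E\,\|f(\cdot\,;c^*,\omega^0)-f^*\|_{\mathcal W}^2\le CR^2/n .$$
On the ball $|\omega-\omega^0|\le R$ we have $q(\omega_i)\le C_Rq(\omega_i^0)$. Differentiating (A.8) in the weights gives
$$\|\tanh(\omega_i\cdot\xi)-\tanh(\omega_i^0\cdot\xi)\|_{\mathcal W}\le C_R\,q(\omega_i^0)\,|\omega_i-\omega_i^0| .$$
By the Cauchy–Schwarz inequality,
$$\|f(\cdot\,;c^*,\omega)-f(\cdot\,;c^*,\omega^0)\|_{\mathcal W}\le C_R\,\bar q\,n^{-1/2}$$
on the whole ball. With (A.9), we obtain for every $k$
$$\mathbb E\,J^*\big(f(\cdot\,;c^*,\omega^k)\big)\le\varepsilon+C_Rn^{-1/2}.\tag{A.12}$$

Along the algorithm,
$$|f|\le R,\qquad|\nabla_cf|\le1,\qquad|\mathcal Af|+|\nabla_c\mathcal Af|\le C_R\bar q .$$
Hence $|\nabla_c\hat J_k(\theta^k)|\le C_R\bar q\,(H(t,x)+H(T,z))$, and $\mathbb E|\nabla_c\hat J_k(\theta^k)|^2\le C_R$.

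For fixed $\omega$, the map $c\mapsto J^*(f(\cdot\,;c,\omega))$ is convex by Theorem 4.6. Given the past, the mean of $\nabla_c\hat J_k(\theta^k)$ is a subgradient of this map at $c^k$, for $\omega=\omega^k$. Indeed, the polynomial terms can be differentiated under the expectation and have a convex mean, while the other terms are convex for each sample.

Let $\alpha=M^{-1/2}$. Projection does not increase the distance to $c^*$, so
$$|c^{k+1}-c^*|^2\le|c^k-c^*|^2-2\alpha\nabla_c\hat J_k(\theta^k)\cdot(c^k-c^*)+\alpha^2|\nabla_c\hat J_k(\theta^k)|^2 .$$
Take expectations and sum over $k<M$. The subgradient inequality and (A.12) give
$$\frac1M\sum_{k<M}\mathbb E\,J^*\big(f(\cdot\,;\theta^k)\big)\le\varepsilon+C_Rn^{-1/2}+\frac{R^2}{2\alpha M}+C_R\alpha .$$
By convexity, the left side is at least $\mathbb E\,J^*(\bar f)$. ∎
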